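\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ycal}{\mathcal{Y}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{A Short Proof of the Convergence Rates of\\
Two-Time-Scale Gradient Descent-Ascent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doan proved that two-time-scale gradient descent-ascent dynamics converge at the rate $e^{-t/(20\kappa^2)}$ under a two-sided Polyak--\L ojasiewicz (P\L) condition. His proof quotes a Danskin-type theorem and a quadratic growth theorem, and then balances separate estimates for the slow and the fast variable.

We prove the same theorem from the definitions in about a page. The Danskin-type theorem is replaced by a single use of the P\L\ inequality at a frozen maximizer, and the Lyapunov estimate by the expansion of one square. With the same step sizes and the same Lyapunov function, the exponent improves to $11/(100\kappa^2)$. Our only lemma also gives Doan's three sublinear rates.
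\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\Rset^m}\max_{y\in\Rset^n}f(x,y),
\end{equation}
where $f$ is smooth but need not be convex in $x$ or concave in $y$. The most direct method for \eqref{prob} descends in $x$ and ascends in $y$ at the same time, at two different speeds. Doan \cite{Doan} analyzed this method in continuous time. His main result, \cite[Theorem 1]{Doan}, is exponential convergence when $f$ satisfies a Polyak--\L ojasiewicz (P\L) inequality in each variable.

The analysis follows the function $g(x)=\max_y f(x,y)$ along a trajectory. Since the maximizer need not be unique, it is not evident that $g$ is differentiable. The usual argument has three stages: the P\L\ inequality gives quadratic growth \cite{Karimi}, quadratic growth gives Lipschitz stability of the set of maximizers, and an expansion of $f$ along moving maximizers gives $\nabla g$ \cite[Lemma A.5]{Nouiehed}. The Lyapunov estimates of \cite{Doan} start from there.

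\medskip
\noindent\textbf{Main Contributions.} We give a proof of \cite[Theorem 1]{Doan} that uses only calculus and the existence of a minimizer of a continuous coercive function. It consists of Lemma \ref{lem} and the proof of Theorem \ref{thm:PL}. There are two simplifications. First, the maximizer never has to move: if $z$ maximizes $f(x,\cdot)$, the P\L\ inequality itself makes $g$ tangent to $f(\cdot,z)$ at $x$. Second, the slow and fast parts of the Lyapunov function need no separate estimates, because its exact derivative has one cross term and the lemma bounds that term directly. The argument covers every ratio of speeds above $L_{xy}^2/\mu_y^2$, where \cite{Doan} takes $10L_{xy}^2/\mu_y^2$. One further computation yields Theorems 2--4 of \cite{Doan}, without second derivatives. Table \ref{table} compares the two proofs.

\subsection{Related Works}
\paragraph{P\L\ Settings.} The two-sided P\L\ condition and the Lyapunov function used below, with weight $1/10$, are due to Yang, Kiyavash, and He \cite{Yang}, who treat alternating updates in discrete time. Chen, Yao, and Luo \cite{Chen} treat simultaneous updates. Like \cite{Doan}, these analyses take the differentiability of $g$ from \cite{Nouiehed}. Rankawat et al.\ \cite{Rankawat} use the P\L\ upper bound on $g$ at an auxiliary point to build a computable Lyapunov function, and also quote \cite{Nouiehed} for smoothness. We observe that this upper bound already proves differentiability. We have not seen it used for that purpose.

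\paragraph{Continuous-Time Settings.} The closest later analysis is that of Lee, Kwon, and Kwon \cite{Lee}. They derive sublinear rates from Lyapunov functions of the same form, by Young's inequality and an absorption lemma. The formula for $\nabla g$ and a bound of the form \eqref{eq:gap} below are inputs to their scheme, supplied by strong concavity or by additional hypotheses. Lu \cite{Lu} adapts the approach of \cite{Doan,Yang} to mean-field games. Mourrat \cite{Mourrat} shows that P\L\ conditions alone do not force descent-ascent dynamics to converge.

\paragraph{Other Settings.} Three devices in our proof are known from elsewhere. Squeezing a value function between two tangent functions is a familiar way to prove envelope theorems; see \cite{Clausen}. The minimization in the second half of the proof of Lemma \ref{lem} is the finite-dimensional form of the slope argument for error bounds, which goes back to Ekeland and Ioffe; see \cite{Ekeland} and \cite[Theorem 3.7]{DIL}. We write it out in full. Expanding an inner product into three squares is common in the analysis of inexact gradient methods, for example in \cite{PAGE}.

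\medskip
\noindent\textbf{Notation.} Norms are Euclidean, and $\nabla f=(\nabla_xf,\nabla_yf)$. A dot denotes the time derivative along a trajectory, and $(x_0,y_0)$ is the initial point.

\section{Two-Time-Scale Gradient Descent-Ascent Dynamics}
Given step sizes $\alpha,\beta>0$, the dynamics are
\begin{equation}\label{GDAD}
\dot x=-\alpha\nabla_xf(x,y),\qquad \dot y=\beta\nabla_yf(x,y).
\end{equation}

\noindent\textbf{Technical Approach.} Write $g(x)=\max_yf(x,y)$ and $g^\star=\inf_xg(x)$. Progress is measured by the two nonnegative gaps
\[
V_1(x)=g(x)-g^\star,\qquad V_2(x,y)=g(x)-f(x,y).
\]
Up to a constant, any combination of these is a combination of $g$ and $f$. Once $g$ is known to be differentiable, we abbreviate
\[
a=\nabla g(x),\qquad p=\nabla_xf(x,y),\qquad q=\nabla_yf(x,y),
\]
and the chain rule gives
\begin{equation}\label{eq:chain}
\dot g=-\alpha\langle a,p\rangle,\qquad \dot f=-\alpha\|p\|^2+\beta\|q\|^2.
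\end{equation}
The only term of unknown sign is $\langle a,p\rangle$, so it suffices to show that $p$ is close to $a$ when $q$ is small.

We use the following two assumptions.

\begin{assump}\label{as:Lip}
The function $f$ is differentiable, and there are $L_x,L_y,L_{xy}>0$ such that, for all $x,x',y,y'$,
\begin{align*}
\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
\end{assump}

\begin{assump}\label{as:max}
For every $x$ the set $\Ycal^\star(x)$ of maximizers of $f(x,\cdot)$ is nonempty, and $g^\star>-\infty$.
\end{assump}

By Assumption \ref{as:Lip}, the system \eqref{GDAD} has a unique global $C^1$ solution from each initial point. The main theorem of \cite{Doan} assumes a saddle point $(x^\star,y^\star)$. This implies $g^\star>-\infty$, since $g(x)\ge f(x,y^\star)\ge f(x^\star,y^\star)$.

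\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}\label{table}
\medskip\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & Doan \cite{Doan} & This paper\\
\midrule
Formula for $\nabla g$ & quoted from \cite{Nouiehed}, where it needs stability of the maximizers & the inequality \eqref{eq:squeeze}\\[2pt]
Distance to $\Ycal^\star(x)$ & quoted from \cite{Karimi}, where it needs an auxiliary gradient flow & one minimization\\[2pt]
Lyapunov estimate & two estimates, then absorption & one expanded square\\[2pt]
Sublinear rates & three further lemmas & no further lemma\\
\bottomrule
\end{tabularx}
\end{table}

\section{Main Results}
Section \ref{sec:two} proves the main theorem. The remaining subsections, which it does not depend on, treat the sublinear rates. Our theorems are numbered as in \cite{Doan}.

\subsection{Two-Sided Polyak--\L ojasiewicz Conditions}\label{sec:two}

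\begin{definition}[\cite{Yang}]
The two-sided P\L\ condition with constants $\mu_x,\mu_y>0$ requires that, for all $(x,y)$,
\begin{align}
\|\nabla_xf(x,y)\|^2&\ge2\mu_x\big[f(x,y)-\inf_{x'}f(x',y)\big],\label{PLx}\\
\|\nabla_yf(x,y)\|^2&\ge2\mu_y\big[g(x)-f(x,y)\big].\label{PLy}
\end{align}
\end{definition}

We set
\[
\gamma=\frac{L_{xy}^2}{\mu_y^2},\qquad \lambda=\frac{\gamma\alpha}{\beta},\qquad V=V_1+\lambda V_2,
\]
so that $V$ is the Lyapunov function of \cite[Theorem 1]{Doan}. We also put $\mu=\min\{\mu_x,\mu_y\}$ and $\kappa=L_{xy}/\mu$. The following lemma, proved in Section \ref{sec:lemma}, uses only the inequality in $y$.

\begin{lem}\label{lem}
Under Assumptions \ref{as:Lip}--\ref{as:max} and \eqref{PLy}, the function $g$ is differentiable, and
\begin{align}
\nabla g(x)&=\nabla_xf(x,z)&&\text{for all $x$ and all $z\in\Ycal^\star(x)$},\label{eq:env}\\
\|\nabla g(x)-\nabla_xf(x,y)\|^2&\le\gamma\|\nabla_yf(x,y)\|^2&&\text{for all $(x,y)$}.\label{eq:gap}
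\end{align}
\end{lem}

\begin{thm}\label{thm:PL}
Let Assumptions \ref{as:Lip}--\ref{as:max} and \eqref{PLx}--\eqref{PLy} hold, and let $\lambda<1$. Then, for all $t\ge0$,
\begin{equation}\label{eq:rate}
V(x(t),y(t))\le e^{-\rho t}\,V(x_0,y_0),\qquad
\rho=\min\{(1+\lambda)\mu_x\alpha,\ (1-\lambda)\mu_y\beta\}.
\end{equation}
In particular, if $\mu_x,\mu_y\le L_{xy}$ and
\begin{equation}\label{eq:steps}
\alpha=\frac{\mu^2}{10\mu_xL_{xy}^2},\qquad \beta=\frac{\mu^2}{\mu_x\mu_y^2},
\end{equation}
as in \cite[Theorem 1]{Doan}, then \eqref{eq:rate} holds with $\rho=\dfrac{11}{100\kappa^2}>\dfrac1{20\kappa^2}$.
\end{thm}

\begin{proof}
Expanding the square in \eqref{eq:gap} gives $2\langle a,p\rangle\ge\|a\|^2+\|p\|^2-\gamma\|q\|^2$. Since $V=(1+\lambda)g-\lambda f-g^\star$ and $\lambda\beta=\gamma\alpha$, it follows from \eqref{eq:chain} that
\begin{align}
\dot V&=-\alpha\big[(1+\lambda)\langle a,p\rangle-\lambda\|p\|^2+\gamma\|q\|^2\big]\notag\\
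&\le-\frac\alpha2\Big[(1+\lambda)\|a\|^2+(1-\lambda)\big(\|p\|^2+\gamma\|q\|^2\big)\Big].\label{eq:diss}
\end{align}
By \eqref{PLy}, $\|q\|^2\ge2\mu_yV_2$. For $z\in\Ycal^\star(x)$, the relations \eqref{eq:env}, \eqref{PLx}, and $f(\cdot,z)\le g$ give
\[
\|a\|^2=\|\nabla_xf(x,z)\|^2\ge2\mu_x\big[g(x)-\inf_{x'}f(x',z)\big]\ge2\mu_xV_1.
\]
Dropping $\|p\|^2$ from \eqref{eq:diss} and using $\gamma\alpha=\lambda\beta$ again, we obtain
\[
\dot V\le-(1+\lambda)\mu_x\alpha\,V_1-(1-\lambda)\mu_y\beta\,\lambda V_2\le-\rho V.
\]
Thus $e^{\rho t}V$ is nonincreasing, which is \eqref{eq:rate}. For the step sizes \eqref{eq:steps} we have $\lambda=1/10$, $\mu_x\alpha=1/(10\kappa^2)$, and $\mu_y\beta=\mu^2/(\mu_x\mu_y)\ge1/\kappa^2$, so $\rho=11/(100\kappa^2)$.
\end{proof}

\subsection{Nonconvex--Polyak--\L ojasiewicz Conditions}
Without \eqref{PLx}, the same lemma gives a point with small gradient.

\begin{thm}\label{thm:one}
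Let Assumptions \ref{as:Lip}--\ref{as:max} and \eqref{PLy} hold, and let $3\beta\ge(8\gamma+\frac12)\alpha$. Then, for all $T>0$,
\begin{equation}\label{eq:one}
\min_{0\le t\le T}\|\nabla f(x(t),y(t))\|^2\le\frac{2}{\alpha T}\big[f(x_0,y_0)-g^\star+4V_2(x_0,y_0)\big].
\end{equation}
\end{thm}

\begin{proof}
Let $U=V_1+3V_2=4g-3f-g^\star$. Then $U\ge0$, and $U(x_0,y_0)$ is the bracket in \eqref{eq:one}. By \eqref{eq:chain}, the inequality $4uv\le8u^2+v^2/2$, and \eqref{eq:gap},
\begin{align*}
\dot U&=-\alpha\|p\|^2-4\alpha\langle a-p,p\rangle-3\beta\|q\|^2\\
&\le-\frac\alpha2\|p\|^2-(3\beta-8\gamma\alpha)\|q\|^2\le-\frac\alpha2\|\nabla f\|^2.
\end{align*}
By the mean value theorem, $-\dot U\le U(x_0,y_0)/T$ at some time in $(0,T)$.
\end{proof}

The step sizes of \cite[Theorem 2]{Doan} are $\alpha=1/(8L_{xy}^2)$ and $\beta=1/\mu_y^2$. For these, our condition reads $32\gamma\ge1$. The proof in \cite{Doan} uses the same inequality, which follows from that paper's normalization $\mu_y\le L_{xy}$. Replacing $g^\star$ in \eqref{eq:one} by its lower bound $\inf f$ and taking square roots gives the bound stated there.

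\subsection{Nonconvex--Strongly Concave Conditions}
This setting is a special case of the previous one.

\begin{thm}\label{thm:concave}
Let Assumption \ref{as:Lip} hold, let every $f(x,\cdot)$ be $\mu_y$-strongly concave with $\mu_y^2\le8L_{xy}^2$, and let $g^\star>-\infty$. If $\alpha=1/L_{xy}^2$ and $\beta=4/\mu_y^2$, then, for all $T>0$,
\[
\min_{0\le t\le T}\|\nabla f(x(t),y(t))\|^2\le\frac{2L_{xy}^2}{T}\Big[f(x_0,y_0)-g^\star+\frac2{\mu_y}\|\nabla_yf(x_0,y_0)\|^2\Big].
\]
\end{thm}

\begin{proof}
Strong concavity means that $f(x,z)\le f(x,y)+\langle q,z-y\rangle-\frac{\mu_y}2\|z-y\|^2$. Hence $f(x,\cdot)$ attains its maximum, and maximizing both sides over $z$ gives \eqref{PLy}. Since $\beta=4\gamma\alpha$ and $8\gamma\ge1$, Theorem \ref{thm:one} applies. Finally, $4V_2\le2\|q\|^2/\mu_y$ by \eqref{PLy}.
\end{proof}

The bound of \cite[Theorem 3]{Doan}, whose proof also uses $\mu_y^2\le8L_{xy}^2$, follows from $g^\star\ge\inf f$ and $\sqrt{u+v}\le\sqrt u+\sqrt v$. We keep $g^\star$ in the statement because strong concavity forces $\inf f=-\infty$.

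\subsection{Strongly Convex--Nonconcave Conditions}
The last setting follows by exchanging the players.

\begin{thm}\label{thm:convex}
Let Assumption \ref{as:Lip} hold, let every $f(\cdot,y)$ be $\mu_x$-strongly convex with $\mu_x^2\le8L_{xy}^2$, and let $d^\star=\sup_y\min_xf(x,y)$ be finite. If $\alpha=4/\mu_x^2$ and $\beta=1/L_{xy}^2$, then, for all $T>0$,
\[
\min_{0\le t\le T}\|\nabla f(x(t),y(t))\|^2\le\frac{2L_{xy}^2}{T}\Big[d^\star-f(x_0,y_0)+\frac2{\mu_x}\|\nabla_xf(x_0,y_0)\|^2\Big].
\]
\end{thm}

\begin{proof}
The curve $(y(t),x(t))$ solves \eqref{GDAD} for the objective $\tilde f(y,x)=-f(x,y)$, with $\alpha$ and $\beta$ exchanged. Apply Theorem \ref{thm:concave} to $\tilde f$.
\end{proof}

Since $d^\star\le\sup f$, this gives \cite[Theorem 4]{Doan}, whose proof likewise uses $\mu_x^2\le8L_{xy}^2$, once a misprint is corrected. The first term of the bound there should contain $\sup f-f(x_0,y_0)$ in place of $\frac12\|\dot x(0)\|^2$. As printed, that bound vanishes whenever $\nabla_xf(x_0,y_0)=0$.

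\section{Proof of the Technical Lemma}\label{sec:lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Fix $x$ and let $z\in\Ycal^\star(x)$, so that $\nabla_yf(x,z)=0$. For every $x'$, inequality \eqref{PLy} at $(x',z)$ and Assumption \ref{as:Lip} give
\begin{equation}\label{eq:squeeze}
0\le g(x')-f(x',z)\le\frac{\|\nabla_yf(x',z)\|^2}{2\mu_y}\le\frac{L_{xy}^2}{2\mu_y}\|x'-x\|^2.
\end{equation}
Hence $g-f(\cdot,z)$ is differentiable at $x$ with gradient zero. This proves that $g$ is differentiable and that \eqref{eq:env} holds.

For \eqref{eq:gap}, fix also $y$, and put $r(w)=\sqrt{2\mu_y[g(x)-f(x,w)]}$ for $w\in\Rset^n$. By \eqref{PLy}, $r(w)\le\|\nabla_yf(x,w)\|$. Therefore
\[
\|\nabla r(w)\|=\frac{\mu_y\|\nabla_yf(x,w)\|}{r(w)}\ge\mu_y\qquad\text{whenever }r(w)>0.
\]
Take $0<c<\mu_y$, and now let $z$ minimize the continuous coercive function $w\mapsto r(w)+c\|w-y\|$. If $r(z)>0$, a step of length $s$ from $z$ in the direction $-\nabla r(z)$ would change this function by at most $(c-\mu_y)s+o(s)$, which is negative for small $s>0$. So $r(z)=0$, that is, $z\in\Ycal^\star(x)$. Comparing the values at $z$ and at $y$ gives $c\|z-y\|\le r(y)\le\|\nabla_yf(x,y)\|$. By \eqref{eq:env} and Assumption \ref{as:Lip},
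\[
\|\nabla g(x)-\nabla_xf(x,y)\|\le L_{xy}\|z-y\|\le\frac{L_{xy}}{c}\|\nabla_yf(x,y)\|.
\]
Letting $c\uparrow\mu_y$ proves \eqref{eq:gap}.
\end{proof}

\section{Concluding Remarks}
All four rates of \cite{Doan} follow from the chain rule \eqref{eq:chain} and the inequality \eqref{eq:gap}. Neither stability of the maximizers nor Lipschitz continuity of $\nabla g$ is needed. The same shortcut is available in discrete time, where one needs a descent inequality for $g$: by \eqref{eq:squeeze} and the $L_x$-smoothness of $f(\cdot,z)$,
\[
g(x')\le g(x)+\langle\nabla g(x),x'-x\rangle+\frac12\Big(L_x+\frac{L_{xy}^2}{\mu_y}\Big)\|x'-x\|^2.
\]
We do not know whether the threshold $\beta/\alpha>L_{xy}^2/\mu_y^2$ in Theorem \ref{thm:PL} is optimal for convergence under the two-sided P\L\ condition.

\begin{thebibliography}{99}\small

\bibitem{Doan} T.~T. Doan, ``Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems,'' in \emph{Learning for Dynamics and Control}, 2022, pp.~192--206. Theorem numbers refer to arXiv:2112.09579.

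\bibitem{Karimi} H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.

\bibitem{Nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn, ``Solving a class of non-convex min-max games using iterative first order methods,'' in \emph{NeurIPS}, 2019.

\bibitem{Yang} J.~Yang, N.~Kiyavash, and N.~He, ``Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems,'' arXiv:2002.09621, 2020.

\bibitem{Chen} L.~Chen, B.~Yao, and L.~Luo, ``Faster stochastic algorithms for minimax optimization under Polyak--\L ojasiewicz conditions,'' in \emph{NeurIPS}, 2022; arXiv:2307.15868.

\bibitem{Rankawat} M.~Rankawat, M.~Muehlebach, S.~Lacoste-Julien, and D.~Scieur, ``From Lyapunov analysis to algorithm design in two-sided PL minimax optimization,'' in \emph{ICML}, 2026; arXiv:2612.29762.

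\bibitem{Lee} H.~Lee, J.~Kwon, and D.~Kwon, ``Continuous-time analysis for minimax and bilevel problems,'' arXiv:2605.20898, 2026.

\bibitem{Lu} Y.~Lu, ``Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective,'' arXiv:2212.08791, 2022.

\bibitem{Mourrat} J.-C. Mourrat, ``PL conditions do not guarantee convergence of gradient descent-ascent dynamics,'' arXiv:2602.16517, 2026.

\bibitem{Clausen} A.~Clausen and C.~Strub, ``Reverse calculus and nested optimization,'' \emph{Journal of Economic Theory}, vol.~187, 2020.

\bibitem{Ekeland} I.~Ekeland, ``On the variational principle,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~47, pp.~324--353, 1974.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, ``Nonsmooth optimization using Taylor-like models: Error bounds, convergence, and termination criteria,'' arXiv:1610.03446, 2016.

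\bibitem{PAGE} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{ICML}, 2021.

\end{thebibliography}
\end{document}
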